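# How Much Can Adaptive Masks and Peers Speed Up Sparsified Single-Peer Gossip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In SAPS-PSGD, matched workers average a fraction $1/c$ of their parameters, selected by one shared random mask. We determine how much its worst-case consensus rate improves when peers and masks may depend on the current models. We consider synchronous pairwise averaging with compression ratio at most $c$, and charge only for transmitted values. The baseline is the best i.i.d. choice of matchings, the model dimension is unrestricted, and gains are maximized over networks of any size. 1) A separate Top-$k$ mask for each pair gains exactly $\kappa(c)\sim2\ln c$, a Gaussian tail moment. 2) Also choosing a compression ratio for each pair gains exactly $K(c)=1+\int_1^c\kappa(s)\,ds/s\sim\ln^2c$. 3) A shared data-dependent mask gains only $\Theta(\log\log c)$ when all links have equal bandwidth, but $\kappa(c)$ when bandwidths are arbitrary. Up to absolute constants, the same rates govern constant-step training with exact gradients, for large models, small per-iteration budgets and long runs, when error is measured at the workers' own models.

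## I. Introduction

Decentralized training over slow links has to decide who communicates and which parameters are sent. SAPS-PSGD, proposed by Tang, Shi and Chu [1], pairs the workers according to bandwidth and lets every pair average the same random coordinates. Its authors set Top-$k$ selection aside because it is expensive and hard to analyze. Their analysis covers i.i.d. gossip matrices and rests on one quantity, the contraction of disagreement per round. We ask how far this quantity can be improved by a coordinator that sees all the models.

Standard compression theory does not answer the question. It gives Top-$k$ and random masks the same worst-case contraction parameter, and separates them under assumptions on the distribution of the entries [2], [3]. Gossip behaves differently, because the coordinator also chooses which differences to compress. An input that defeats Top-$k$ must have evenly sized differences on all useful links at once. We construct networks on which no input does this better than a Gaussian one.

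Our contributions are the following, in the model of Section II.

- We find the exact largest gain of per-pair masks over the best i.i.d. version of SAPS-PSGD, for every $c$. At the value $c=100$ used in [1], it is about $8.45$ with a common compression ratio and about $21.7$ with per-pair ratios.
- We show that sharing the mask reduces the largest gain from $\Theta(\log c)$ to $\Theta(\log\log c)$ when bandwidths are equal. With arbitrary bandwidths, the shared mask attains the same largest gain as per-pair masks of a common size.
- We prove matching training bounds on every network, in the regime of Theorem 3. They cover rules that know the objective and plan many rounds ahead.

Section II defines the model. Section III limits the gains, and Section IV constructs networks that attain the limits. Sections V and VI discuss earlier work and conclude.

## II. Algorithm Model

### A. Architecture Overview

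There are $n\ge2$ workers and a symmetric bandwidth matrix $B$. The *links*, pairs $e$ with $B_e>0$, form a connected graph. Let $\beta$ be the ratio of the largest to the smallest link bandwidth. For a nonempty matching $M$, not necessarily perfect, put $b(M)=\min_{e\in M}B_e$.

The models are the columns of $X\in\mathbb R^{N\times n}$. Averaging a row $x$ across $e=ij$ preserves its mean and decreases $\|x\|^2$ by
$$q_e(x)=\tfrac12(x_i-x_j)^2.$$
We write $q_M=\sum_{e\in M}q_e$.

### B. Model Sparsification

Fix $c\ge1$. In a *round*, the coordinator chooses a matching $M$ and, for each $e\in M$, a vector $s_e\in[0,1]^N$ with density $p_e=\frac1N\sum_as_e(a)\ge1/c$. Independent uniform variables $U_a\in[0,1]$ are then drawn, and link $e$ averages coordinate $a$ if $U_a\le s_e(a)$. Deterministic masks are included.

A mask is charged by its expected size, so the round takes time $\max_{e\in M}Np_e/B_e$. Choosing and describing the masks is free. We distinguish four nested classes of rounds.

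- **Class 0:** all $s_e$ equal one constant vector. This is the random mask of [1].
- **Class 1:** all $s_e$ are equal. This is a shared adaptive mask.
- **Class 2:** all $p_e$ are equal. This includes Top-$k$ of each pair's difference.
- **Class 3:** there is no further restriction.

For $X\ne0$ with rows summing to zero, the *rate* of a round is
$$\frac{N\cdot(\text{expected decrease of }\|X\|_F^2)}{(\text{time of the round})\cdot\|X\|_F^2}.$$
Let $\Gamma_j$ be the infimum, over $N$ and $X$, of the best rate in class $j$. In every class the matching may depend on $X$.

### C. Gossip Matrix

The gossip matrix $W_M$ of a matching is an orthogonal projection. Suppose that matchings are i.i.d. with law $\nu$, and let $\rho(\nu)$ be the second largest eigenvalue of $\mathbb E_\nu W_M$. With the mask of [1], the worst-case one-round factor for squared disagreement is $1-(1-\rho)/c$. (Lemma 2 of [1] has $\rho^2$ in place of $\rho$. An eigenvector shows that $\rho$ is correct.) The best rate of this scheme is therefore
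$$\Lambda=\max_\nu\frac{1-\rho(\nu)}{\mathbb E_\nu[1/b(M)]}>0 .$$

### D. Communication Complexity

For a standard normal $g$, let $\Pr(|g|\ge t_p)=p$ and define
$$\Psi(p)=\mathbb E[g^2;\,|g|\ge t_p],\qquad \kappa(c)=c\Psi(1/c),\qquad K(c)=1+\int_1^c\Psi(1/s)\,ds .$$
Gaussian tail estimates give $\kappa(c)\sim2\ln c$ and $K(c)\sim\ln^2c$.

**Table I. The supremum of $\Gamma_j/\Lambda$ over all networks.**

| Class | Equal bandwidths | Arbitrary bandwidths |
|---|---|---|
| 0: shared random mask | $1$ | $1$ |
| 1: shared adaptive mask | $\Theta(\log\log c)$ as $c\to\infty$ | $\kappa(c)$ |
| 2: per-pair masks | $\kappa(c)$ | $\kappa(c)$ |
| 3: per-pair masks and ratios | $\kappa(c)$ | $K(c)$ |

The table follows from Lemma 2 and Theorems 1, 2, 4 and 5. With equal bandwidths $\Gamma_3=\Gamma_2$, since raising all densities to the largest one costs no time.

## III. Convergence Analysis

We use the following notation.

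- A *unit row* is a random $\phi\in\mathbb R^n$ with $\sum_i\phi_i=0$ and $\mathbb E\|\phi\|^2=1$.
- An *embedding* consists of Euclidean points $z_i$ with $\sum_iz_i=0$ and $\sum_i\|z_i\|^2=1$. We put $w_{ij}=\frac12\|z_i-z_j\|^2$.
- For $Y\ge0$, let $\operatorname{Top}_p(Y)=\sup\{\mathbb E[sY]:0\le s\le1,\ \mathbb Es\le p\}$.

The last quantity is the integral of the quantile function of $Y$ over $[1-p,1]$. It is concave in $p$ and at least $p\,\mathbb EY$. Also, $\operatorname{Top}_p(Y^2)^{1/2}$ is a norm bounded by the $L^2$ norm, and $p\le\Psi(p)=\operatorname{Top}_p(g^2)\le1$.

### A. Useful Facts

**Lemma 1.** We have $\Gamma_j=\inf_\phi\mathcal R_j(\phi)$ over unit rows, where
$$\mathcal R_0=\max_M b(M)\,\mathbb Eq_M(\phi),\qquad \mathcal R_1=\max_M c\,b(M)\operatorname{Top}_{1/c}(q_M(\phi)),$$
$$\mathcal R_2=\max_M c\,b(M)\sum_{e\in M}\operatorname{Top}_{1/c}(q_e(\phi)),\qquad \mathcal R_3=\max_{M,\ p_e\in[1/c,1]}\frac{\sum_{e\in M}\operatorname{Top}_{p_e}(q_e(\phi))}{\max_{e\in M}p_e/B_e}.$$
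For every $\varepsilon>0$ and all large $N$, there is a nonzero matrix with centered rows and zero first row at which every class-$j$ round has rate at most $\Gamma_j+\varepsilon$.

*Proof.* If $\phi$ is a uniformly chosen row of a normalized $X$, the formulas give the best rates at $X$. In classes 1 and 2, concavity makes density $1/c$ optimal.

Conversely, take one zero row and $N-1$ independent copies of $\phi$. Almost surely $\|X\|_F^2/N\to1$, and the empirical quantile functions of the finitely many variables $q_e(\phi)$, $q_M(\phi)$ converge in $L^1$. Thus their $\operatorname{Top}_p$ values converge uniformly in $p$. ∎

**Lemma 2.** Over embeddings $z$,
$$\Gamma_0=\Lambda=\min_z\max_M\ b(M)\sum_{e\in M}w_e .$$

*Proof.* Put $\mu(M)\propto\nu(M)/b(M)$. Then
$$\Lambda=\max_\mu\min_\Sigma\ \mathbb E_\mu\big[b(M)\operatorname{tr}((I-W_M)\Sigma)\big],$$
where $\Sigma\succeq0$, $\Sigma\mathbf 1=0$ and $\operatorname{tr}\Sigma=1$. Apply the minimax theorem, and read $\Sigma$ as a second-moment matrix or as a Gram matrix. ∎

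### B. Consensus Analysis

Gaussian inputs limit the gain of per-pair masks.

**Theorem 1.** On every network, $\Gamma_2\le\kappa(c)\Lambda$ and $\Gamma_3\le K(c)\Lambda$.

*Proof.* Take an optimal embedding and a standard Gaussian vector $g$, and put $\phi_i=\langle g,z_i\rangle$. Then $\operatorname{Top}_p(q_e(\phi))=w_e\Psi(p)$, which gives the first bound.

For the second, fix $M$ and the densities, and let $\theta=\max_ep_e/B_e$. Every link with $p_e\ge u$ has bandwidth at least $\max(u,1/c)/\theta$. Applying Lemma 2 to these submatchings gives
$$\sum_ew_e\Psi(p_e)=\int_0^1\Psi'(u)\sum_{e:\,p_e\ge u}w_e\,du\le\Lambda\theta\int_0^1\frac{\Psi'(u)\,du}{\max(u,1/c)} .$$
Integration by parts turns the last integral into $1+\int_{1/c}^1\Psi(u)u^{-2}du=K(c)$. ∎

Against a shared mask we need a different input. Its total difference across every matching must have a very light tail.

**Theorem 2.** On every network, $\Gamma_1\le C\Lambda\ln\ln(16c\beta)$, where $C$ is an absolute constant.

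*Proof.* Scale $B$ so that $\Lambda=1$, and multiply an optimal embedding by $\sqrt n$. Let $\ell_e$ be the length of link $e$. For a matching $M$, the weights $\omega_e=b(M)\ell_e^2/n$ sum to at most 2. Put
$$J=1+\lfloor\log_2\beta\rfloor,\qquad \alpha=\ln(8J+\ln c),\qquad r=1/200 .$$
Then $2<\alpha=O(\ln\ln(16c\beta))$.

Let $\operatorname{Var}$ denote variance over a uniformly chosen worker. By Lemma 1, after centering and normalizing, it suffices to find a random function $\phi$ of position such that
$$\mathbb E\operatorname{Var}\phi=\Omega(1),\qquad c\operatorname{Top}_{1/c}(S_M)=O(\alpha)\quad\text{for all }M, \tag{1}$$
where $S_M=\frac{b(M)}n\sum_{ij\in M}(\phi(z_i)-\phi(z_j))^2$. The second condition holds whenever $\phi$ is always $O(\sqrt\alpha)$-Lipschitz.

We may therefore assume that every 1-Lipschitz function has variance at most $10^{-3}$. The distance to any fixed point has mean square at least 1, hence mean at least $0.99$. By Chebyshev's inequality,
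$$\text{at most }1/100\text{ of the ordered pairs of workers are within distance }1/2. \tag{2}$$

*Locating the matching weights.* For $0\le j<J$, let $b_j=2^j\min_eB_e$. Build a greedy matching among links of bandwidth at least $b_j$, longest link first. Let $r_j(i)$ be the length of its link at worker $i$, or zero if there is none. Then $\sum_ir_j(i)^2\le4n/b_j$. So the masses $\pi(i)=\sum_j2b_jr_j(i)^2/n$ sum to at most $8J$.

Given $M$, choose $j$ with $b_j\le b(M)<2b_j$. By greediness, each $e\in M$ has an endpoint $i(e)$ with $r_j(i(e))\ge\ell_e$. These endpoints are distinct, and
$$\omega_e\le\pi(i(e)). \tag{3}$$

Call a worker *heavy* if the workers within distance $r$ of it have total mass at least $e^{-\alpha}$. Let $Y$ be a maximal set of heavy positions at pairwise distances greater than $2r$. Then $|Y|\le8Je^\alpha\le e^{2\alpha}$, and every heavy worker is within $2r$ of $Y$.

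*Case 1: more than half of the workers are within $4r$ of $Y$.* By Markov's inequality, at least a quarter of all workers have this property and norm at most 2. Call their positions good. Let $Y'=\{y\in Y:\|y\|\le3\}$ and, for a standard Gaussian vector $g$, define
$$\phi(x)=\max_{y\in Y'}\big(\langle g,y\rangle-8\sqrt\alpha\,\|x-y\|\big).$$
This function is $8\sqrt\alpha$-Lipschitz, so only its variance needs checking.

Fix a good $x$ and a point $y_0\in Y'$ within $4r$ of it. Except with probability $e^{2\alpha}e^{-8\alpha}$, all $y\in Y'$ satisfy $\langle g,y-y_0\rangle\le4\sqrt\alpha\|y-y_0\|$. The maximizer $y^*(x)$ satisfies
$$\langle g,y^*-y_0\rangle\ge8\sqrt\alpha\,(\|y^*-y_0\|-8r).$$
Outside the exceptional event, this forces $\|y^*-y_0\|\le16r$. Thus $\|\mathbb Ey^*(x)-x\|\le20r+5e^{-12}<1/8$.

Gaussian integration by parts gives $\mathbb E[g\phi(x)]=\mathbb Ey^*(x)$. For good $x,x'$ more than $1/2$ apart, Bessel's inequality yields
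$$\mathbb E(\phi(x)-\phi(x'))^2\ge\|\mathbb Ey^*(x)-\mathbb Ey^*(x')\|^2\ge1/16 .$$
By (2), such pairs form a fraction at least $1/16-1/100$. This proves (1).

*Case 2: at least half of the workers are farther than $4r$ from $Y$.* Let $h=16\alpha/r^2$, and let $F$ be a centered Gaussian field with covariance $e^{-h\|x-y\|^2/2}$. Set
$$\chi(x)=\min\{1,(\operatorname{dist}(x,Y)/r-3)_+\},\qquad \phi=\chi\sin F,$$
with $\chi=1$ if $Y$ is empty.

Standard normals with correlation $\varrho$ satisfy $\mathbb E(\sin F-\sin F')^2=2e^{-1}(\sinh1-\sinh\varrho)$, which exceeds $0.4$ when $\varrho\le1/2$. By (2), a fraction at least $1/4-1/100$ of the pairs have $\chi=1$ at both points and $\varrho\le e^{-h/8}$. This gives the variance bound.

Now fix $M$. Across a link longer than $r/4$, the increment of $\phi$ is at most $2\le8\ell_e/r$. Let $M'$ consist of the links with $0<\ell_e\le r/4$ and $\chi\ne0$ at some endpoint. All other links have increment zero. With $\xi_e=(F(z_i)-F(z_j))/\ell_e$ for $e=ij$, we get
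$$S_M\le128/r^2+2Q,\qquad Q=\sum_{e\in M'}\omega_e\xi_e^2 .$$

At distance $s$, a mixed second derivative of the covariance kernel in unit directions has absolute value at most
$$h(1+hs^2)e^{-hs^2/2}\le2he^{-hs^2/4}.$$
Integrating along two links gives $|\mathbb E\xi_e\xi_{e'}|\le2h$. If $i(e)$ and $i(e')$ are more than $r$ apart, the two segments are at least $r/2$ apart, and the bound improves to $2he^{-\alpha}$.

For $e\in M'$, the worker $i(e)$ is farther than $2r$ from $Y$, so it is not heavy. By (3), the links $e'$ with $i(e')$ within $r$ of it have total weight at most $e^{-\alpha}$. Hence
$$\sum_{e'\in M'}\omega_{e'}|\mathbb E\xi_e\xi_{e'}|\le6he^{-\alpha}=:a .$$
The covariance matrix of $(\sqrt{\omega_e}\,\xi_e)$ is similar to $(\omega_{e'}\mathbb E\xi_e\xi_{e'})$, so its eigenvalues $\lambda_i$ are at most $a$. Their sum is at most $2h$, because $\mathbb E\xi_e^2\le h$. Therefore
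$$\mathbb Ee^{Q/(4a)}=\prod_i\big(1-\lambda_i/(2a)\big)^{-1/2}\le e^{h/a}.$$
If $0\le s\le1$ and $\mathbb Es=1/c$, Jensen's inequality for the density $cs$ gives
$$c\,\mathbb E[sQ]\le4a\ln\big(c\,\mathbb Ee^{Q/(4a)}\big)\le4a\ln c+4h\le28h .$$
This proves (1). ∎

### C. Convergence of Training

We keep the assumptions of [1] on $f=\frac1n\sum_if_i$.

1. Each $\nabla f_i$ is $L$-Lipschitz.
2. Stochastic gradients are unbiased and conditionally independent, with variance at most $\sigma^2$.
3. For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

All workers start at one point $x_0$ with $f(x_0)-\inf f\le\Delta$. An iteration consists of a local gradient step of constant size $\gamma$, followed by a bounded number of class-$j$ rounds of expected total time at most $\theta$. The *rule* choosing these rounds may know the objective and the whole past.

Since SAPS-PSGD returns one worker's model, we measure error at the workers' models. (Theorem 2 of [1] measures it at their mean.) Put
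$$\mathcal E=\frac1{nT}\sum_{t=0}^{T-1}\sum_i\mathbb E\|\nabla f(x_t^{(i)})\|^2,\qquad \tau=\frac N{\theta\,\Gamma_j}.$$

**Theorem 3.** Fix a network, $c$, a class $j$, and $L,\Delta,\zeta>0$.

(a) If $\tau\ge1$, some rule and step size $\gamma\le1/L$ achieve
$$\mathcal E=O\Big(\sigma\sqrt{\tfrac{L\Delta}{nT}}+\big(\tfrac{L\Delta(\sigma+\zeta)\tau}{T}\big)^{2/3}+\tfrac{L\Delta\tau}{T}\Big).$$
For $j=0$, i.i.d. matchings suffice.

(b) Let $N\ge N_0(B,c)$, $\tau\ge64$ and $T\ge\tau\max\{\zeta/\sqrt{L\Delta},\,L\Delta/\zeta^2\}$. There is a convex quadratic instance with $\sigma=0$ on which every rule and every $\gamma\le1/L$ give
$$\mathcal E\ge2^{-16}(L\Delta\zeta\tau/T)^{2/3}.$$

*Proof.* (a) Divide $\theta$ into equal slots, each shorter than every round. In each slot take a round of rate at least $\Gamma_j$ at the current disagreement. Run it with probability equal to the slot length divided by its time. For $j=0$, use the optimal law $\nu$ and its mean time. Over all slots, the expected squared disagreement is multiplied by at most $e^{-1/\tau}$.

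Let $\delta_t^2=\frac1n\sum_i\mathbb E\|x_t^{(i)}-\bar x_t\|^2$. Minkowski's inequality gives
$$\delta_{t+1}\le\big(1-\tfrac1{3\tau}\big)\big(\delta_t+\gamma(\sigma+\zeta+L\delta_t)\big).$$
For $\gamma\le1/(6L\tau)$, it follows that $\delta_t\le6\tau\gamma(\sigma+\zeta)$. Rounds preserve $\bar x_t$, so smoothness gives
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\tfrac\gamma2\mathbb E\|\nabla f(\bar x_t)\|^2+\tfrac\gamma2L^2\delta_t^2+\tfrac{L\gamma^2\sigma^2}{2n}.$$
Summing, and using smoothness to pass to the workers' models, we get
$$\mathcal E\le\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}n+144L^2\tau^2\gamma^2(\sigma+\zeta)^2 .$$
Optimizing over $\gamma\le1/(6L\tau)$ proves (a).

(b) Take $Z$ from Lemma 1 with all rates at most $2\Gamma_j$, scaled so that $\|Z\|_F^2=n\zeta^2/L^2$. Let $\mathcal E_*=(L\Delta\zeta\tau/T)^{2/3}$ and $\mu=\mathcal E_*/\Delta$. The hypothesis on $T$ gives $T\ge\tau$, $\mathcal E_*\le\zeta^2$ and $\mu\le L$. The instance
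$$f_i(x)=\frac\mu2x_1^2+\frac L2\sum_{a\ge2}(x_a-Z_{ai})^2,\qquad x_0=(\sqrt{2\Delta/\mu},0,\dots,0)$$
satisfies the assumptions. If $\gamma\mu T\le1/2$, the first coordinate never falls below half its initial value, so $\mathcal E\ge\mathcal E_*/2$. Assume instead that $h:=\gamma L>L/(2\mu T)$.

Let $V_t$ be the model matrix with its first row zeroed. Rescale $V_t$ and $Z$ together so that $\|Z\|_F=1$. With $v^2=\frac1T\sum_{t<T}\mathbb E\|V_t\|_F^2$, we have $\mathcal E\ge\zeta^2v^2$. A gradient step sends $V_t$ to $Y_t=(1-h)V_t+hZ$.

Each realized round has the form $Y\mapsto Y-PY$ for an orthogonal projection $P$. It decreases $\|Y\|_F^2$ by $\|PY\|_F^2$ and $\langle Z,Y\rangle$ by $\langle PZ,PY\rangle$. However the rounds are chosen, the rate bound at $Z$ gives $\mathbb E\sum\|PZ\|_F^2\le2T/\tau$. Also $V_0=0$ and $\|Y_t\|_F^2-\|V_t\|_F^2\le2h\|V_t\|_F+h^2$, so $\mathbb E\sum\|PY\|_F^2\le T(2hv+h^2)$.

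Choose $S\in[T/2,T-1]$ with $\mathbb E\|V_S\|_F\le2v$. Telescoping $\langle Z,V_t\rangle$ up to $S$ and applying Cauchy–Schwarz gives
$$hT(\tfrac12-v)-2v\le T\sqrt{(2/\tau)(2hv+h^2)}.$$
If $v\le\min\{1/8,hT/16\}$, the left side is at least $hT/4$. Then $\tau\ge64$ forces $v\ge h\tau/128$. Since $T\ge\tau$, in all cases $v\ge\min\{1/8,h\tau/128\}$. Finally, $\zeta^2\ge\mathcal E_*$ and $(\zeta h\tau)^2\ge\mathcal E_*/4$, which proves (b). ∎

**Remark.** For $\sigma=0$, under the conditions of (b), the best worst-case error after communication time $\theta T$ has order $(NL\Delta\zeta/(\Gamma_j\theta T))^{2/3}$. In this regime, Table I gives the savings in communication time up to absolute constants.

## IV. Extremal Networks

### A. Settings

Our networks have links in nearly every direction of a high-dimensional torus. We first show that one of these directions always has a tail at least as heavy as a Gaussian one.

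**Lemma 3.** For all $c\ge1$ and $\varepsilon>0$ there is $d$ with the following property. For every square-integrable random $v\in\mathbb R^d$ and every $p\in[1/c,1]$, some unit vector $u$ satisfies
$$\operatorname{Top}_p(\langle v,u\rangle^2)\ge(1-\varepsilon)\Psi(p)\,\mathbb E\|v\|^2/d .$$

*Proof.* Normalize $\Sigma=\mathbb Evv^\top$ to have trace 1. If $\|\Sigma\|\ge c/d$, a top eigenvector works. Otherwise $\operatorname{tr}\Sigma^2\le c/d$. Fix a small $\eta>0$. For an independent standard Gaussian vector $g$, put
$$s_g(v)=\mathbf 1\{\|v\|\ge\eta,\ |\langle g,v\rangle|\ge t_p\|v\|\},\qquad \pi(g)=\mathbb E_vs_g,\qquad H(g)=\mathbb E_v[s_g\langle g,v\rangle^2].$$
Then $\mathbb E\pi\le p$, $\mathbb EH\ge(1-\eta^2)\Psi(p)$, and $\mathbb EH^2\le\mathbb E(g^\top\Sigma g)^2\le3$.

Gebelein's inequality [4] states that square-integrable functions of two jointly normal variables with correlation $\varrho$ have correlation at most $|\varrho|$. For an independent copy $v'$, it gives
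$$\operatorname{Var}\pi\le\eta^{-2}\,\mathbb E|\langle v,v'\rangle|\le\eta^{-2}\sqrt{c/d}.$$
So $\pi(g)\le(1+\eta)p$ and $\|g\|^2\le(1+\eta)d$ hold with probability $1-o(1)$ as $d\to\infty$, uniformly in $v$ and $p$. By the bound on $\mathbb EH^2$, some such $g$ has $H(g)\ge(1-\eta^2)\Psi(p)-o(1)$. Take $u=g/\|g\|$ and the selector $s_g/(1+\eta)$. ∎

On $G=\mathbb Z_m^d$, write $D_u\phi(x)=\frac m{2\pi}(\phi(x+u)-\phi(x))$ and $D=(D_{e_1},\dots,D_{e_d})$. For a random scalar or vector field, put $[\phi]^2=\mathbb E\sum_x\|\phi(x)\|^2$. At frequency $\xi\in(-m/2,m/2]^d$, the operator $D^*D$ has eigenvalue
$$\frac{m^2}{\pi^2}\sum_a\sin^2\frac{\pi\xi_a}m\ \ge\ 0.4\,\|\xi\|^2 . \tag{4}$$

**Lemma 4.** For all $d,c\ge1$ and $\eta>0$, there are a unit-bandwidth network on some $G=\mathbb Z_m^d$ and a number $\lambda>0$ such that:

(i) Some embedding has $w_e\le2\lambda/|G|$ on every link. In particular, $\Lambda\le\lambda$.

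(ii) Let $\phi$ be a unit row with $\mathbb Eq_M(\phi)\le cd\lambda$ for all $M$. There is a centered random row $\psi$ such that $[\psi]^2\ge1-\eta$, and $v=D\psi$ satisfies $[v]^2\ge1-\eta$. For every deterministic field $u(x)$ of unit vectors and every seminorm $|\cdot|_*$ bounded by the $L^2$ norm, some matching satisfies
$$\frac12\sum_{xy\in M}|\phi(x)-\phi(y)|_*^2\ \ge\ d\lambda\Big(\sum_x|\langle v(x),u(x)\rangle|_*^2-\eta\Big). \tag{5}$$

*Proof.* Choose a large integer $R$, then a large power of two $\ell$, and let $m=\ell^2$. Below, $o(1)$ refers to $\ell\to\infty$. Link $x$ to $x+u$ for all $u\in\mathbb Z^d$ with $0<\|u\|\le R$, and put $\lambda=\pi^2R^2/(dm^2)$. The embedding $z_x=(d|G|)^{-1/2}(e^{2\pi ix_a/m})_{a\le d}$ proves (i).

*Smoothing.* The links with a fixed step $u$ form even cycles, hence two matchings. So $[D_u\phi]\le R\sqrt c$. Let $A$ average over the box $x+[0,\ell)^d$, and put $\psi=A\phi$. Then
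$$[\phi-\psi]\le d\ell\cdot\tfrac{2\pi}mR\sqrt c=o(1).$$
The least nonzero eigenvalue in (4) tends to 1, so $[v]^2\ge1-o(1)$.

Telescoping writes $D_u-\sum_au_aD_{e_a}$ as a bounded number of terms $\pm(\mathsf S_w-I)D_{e_a}$, where $\mathsf S_w$ is translation by a bounded vector $w$. Since $\|(\mathsf S_w-I)A\|\le2\|w\|_1/\ell$,
$$[D_u\psi-\langle v,u\rangle]=o(1) \tag{6}$$
for each of the finitely many steps $u$. Taking $u=Re_a$ shows that $[v]\le2\sqrt{cd}$ for large $\ell$. This bound does not depend on $R$.

Round each coordinate of $Ru(x)$ toward zero to obtain a step $\tilde u(x)$. By (6),
$$\big[R^{-1}D_{\tilde u(x)}\psi(x)-\langle v(x),u(x)\rangle\big]\le2d\sqrt c/R+o(1). \tag{7}$$

*Matching.* Take a uniformly translated grid of $\lfloor m/(\ell+2R)\rfloor^d$ corners with spacing $\ell+2R$. Each $x$ is a corner with probability $(1-o(1))\ell^{-d}$. At each corner $x$, take the links $\{y,y+\tilde u(x)\}$ for $y\in x+[0,\ell)^d$. Together they form disjoint paths. Split them into two matchings and choose one at random.

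By convexity of $|\cdot|_*^2$, applied in each box, the expected left side of (5) is at least
$$(1-o(1))\,\frac14\Big(\frac{2\pi R}m\Big)^2\sum_x\big|R^{-1}D_{\tilde u(x)}\psi(x)\big|_*^2 .$$
The constant $\frac14(2\pi R/m)^2$ equals $d\lambda$. Now (7) and the bound on $[v]$ give (5) when $R$, and then $\ell$, are large enough. ∎

### B. Equal Bandwidths

**Theorem 4.**

(a) For all $c\ge1$ and $\varepsilon\in(0,1)$, some unit-bandwidth network has $\Gamma_2\ge(1-\varepsilon)\kappa(c)\Lambda$.

(b) For $c\ge6^5$, some unit-bandwidth network has $\Gamma_1\ge\frac1{15}\lfloor\log_5\log_6c\rfloor\,\Lambda$.

*Proof.* (a) Take $d$ from Lemma 3 with error $\varepsilon/3$, and apply Lemma 4 with $\eta=\varepsilon/(3cd)$. We claim that every unit row and every $p\in[1/c,1]$ satisfy
$$\max_M\sum_{e\in M}\operatorname{Top}_p(q_e(\phi))\ge(1-\varepsilon)\Psi(p)\lambda . \tag{8}$$
If some $\mathbb Eq_M(\phi)$ exceeds $cd\lambda$, this follows from $\operatorname{Top}_p(Y)\ge p\,\mathbb EY$. Otherwise, choose $u(x)$ by applying Lemma 3 to $v(x)$, and use (5) with $|Y|_*^2=\operatorname{Top}_p(Y^2)$. The result is at least
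$$\lambda\big((1-\varepsilon/3)(1-\eta)\Psi(p)-d\eta\big),$$
which implies (8) because $\Psi(p)\ge1/c$. Taking $p=1/c$ proves (a).

(b) Apply Lemma 4 with $d=\lfloor\log_5\log_6c\rfloor$ and $\eta=1/(300c)$. We first find a family $\mathcal U$ of at most $c$ unit fields such that every deterministic centered $\psi$ satisfies
$$\max_{u\in\mathcal U}\sum_x\langle D\psi(x),u(x)\rangle^2\ge\|\psi\|^2/7 . \tag{9}$$

Let $\mathcal L$ be the space of real functions with frequencies $0<\|\xi\|^2\le d$. Its dimension is at most $e^d(\sum_{j\in\mathbb Z}e^{-j^2})^d\le5^d$. So the unit sphere of $D\mathcal L$ has a $\frac12$-net with at most $5^{5^d}$ points. For each net point $w$, put the field $w(x)/\|w(x)\|$ in $\mathcal U$, choosing any unit vector where $w(x)=0$. Add the $d$ constant coordinate fields. Then $|\mathcal U|\le6^{5^d}\le c$.

Write $\psi=\psi_L+\psi_H$ with $\psi_L\in\mathcal L$ and $\psi_H\perp\mathcal L$. If $\|\psi_H\|^2\ge\|\psi\|^2/2$, then (4) gives $\|D\psi\|^2\ge0.2d\|\psi\|^2$, so a coordinate field satisfies (9). Otherwise $\|D\psi_L\|^2\ge0.2\|\psi\|^2$. Since $D\psi_H\perp D\mathcal L$, some net point has $\langle D\psi,w\rangle\ge\frac78\|D\psi_L\|$. Cauchy–Schwarz then gives (9) for its field.

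Now let $\phi$ be a unit row. If some $\mathbb Eq_M(\phi)$ exceeds $cd\lambda$, then $\mathcal R_1(\phi)\ge d\lambda$. Otherwise, assign each realization of $\psi$ to a field satisfying (9). Let $\Omega_u$ be the event assigned to $u$, and put
$$s_u=\frac{\mathbf 1_{\Omega_u}}{1+c\Pr(\Omega_u)}.$$
Then $\mathbb Es_u\le1/c$. The denominators sum to at most $2c$, so some $u$ has $\mathbb E[s_u\|\psi\|^2]\ge(1-\eta)/(2c)$. Applying (5) with $|Y|_*^2=\mathbb E[s_uY^2]$ gives
$$\mathcal R_1(\phi)\ge d\lambda\Big(\frac{1-\eta}{14}-c\eta\Big)\ge\frac{d\lambda}{15}.\qquad∎$$

### C. Diverse Bandwidths

**Theorem 5.** For every $c\ge1$, the suprema over all networks are
$$\sup\Gamma_3/\Lambda=K(c),\qquad \sup\Gamma_1/\Lambda=\kappa(c).$$

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, start from a network $G$ satisfying Lemma 4(i) and (8). Replace each vertex $x$ by a *site* of $J\ge2$ workers, joined pairwise at bandwidth $B_\infty$. Embed all of them at $z_x/\sqrt J$. Internal links have length zero, so our bounds on $\Lambda$ will not depend on $B_\infty$.

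It suffices to find good inter-site rounds for rows that are constant on sites. To see this, write a unit row as $\phi_0+\phi_1$, where $\phi_0$ is its average on each site.

- If $\mathbb E\|\phi_1\|^2\ge\eta$, averaging one random pair per site has mean rate at least $B_\infty\eta/J$.
- Otherwise, let $B'$ be the largest inter-site bandwidth. By the triangle inequality, an inter-site round of rate $\mathcal R$ at $\phi_0$ has rate at least $(\sqrt{(1-\eta)\mathcal R}-\sqrt{\eta cB'})_+^2$ at $\phi$.

Taking $\eta$ small and then $B_\infty$ large makes the loss arbitrarily small. A site-constant unit row equals $\bar\phi/\sqrt J$ for a unit row $\bar\phi$ on $G$. Let $H$ be a large integer.

*Per-pair ratios.* Put $J=\lfloor cH\rfloor$. Join the $i$-th workers of the sites by a copy of $G$ with bandwidth $p_i=\min\{1,H/i\}\ge1/c$. A matching with $b(M)=b$ uses at most $H/b$ copies, so $\Lambda\le\lambda H/J$.

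In copy $i$, apply (8) with density $p_i$. All links then take the same time, and the rate is at least $(1-\varepsilon)\frac\lambda J\sum_i\Psi(p_i)$. The claim follows because, as $H\to\infty$,
$$\frac1H\sum_{i\le J}\Psi(p_i)\longrightarrow\int_0^c\Psi(\min\{1,1/s\})\,ds=K(c).$$

*Shared mask.* Number the links of $G$ from 1 to $t$, and put $J=H^t$. Replace link $i$ by $H^{t-i}$ disjoint links between its two sites, each of bandwidth $H^i$. Summing a geometric series in Lemma 2 gives
$$\Lambda\le\frac{2\lambda}{|G|\,(1-1/H)}.$$
By (8), some link $e$ of $G$ has $c\operatorname{Top}_{1/c}(q_e(\bar\phi))\ge(1-\varepsilon)\kappa(c)\,2\lambda/|G|$. The matching $M$ formed by its copies has $b(M)q_M(\bar\phi/\sqrt J)=q_e(\bar\phi)$, so one shared mask attains this rate. Let $H\to\infty$ and $\varepsilon\to0$. ∎

## V. Related Work

**Model Compression.** Analyses of compressed SGD and gossip use a contraction parameter that is the same for Top-$k$ and random masks [2], [5]. Gains for Top-$k$ have been quantified under statistical assumptions on the entries [2], [3]. The gain in Theorem 4(a) is a worst-case one. Shared data-dependent masks have been developed for all-reduce training [6], [7], and SPICE [8] uses Top-$k$ in sparse gossip. We know of no earlier tight comparison of shared and per-pair masks in gossip.

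**Peer Selection and Fastest Mixing.** State-dependent peer selection is studied in [9]–[11]. Lemma 2 is the familiar duality for fastest gossip and mixing [12], [13], with time costs added.

The closest mathematical work compares that dual with its one-dimensional version. Up to constants, this corresponds to equal bandwidths and a rule that treats one coordinate at a time. The ratio was bounded by $O(\log n)$ in [14], by the logarithm of the degree in [15], [16], and by $O(\log n/\log\log n)$ in [17]. Gaussian projection, greedy matching covers, the reduction to well-spread points and geometric proximity graphs all appear in that line of work, and we borrow them. Those bounds grow with the network. Ours are exact or tight in $c$ for networks of any size, and they separate the two kinds of masks. Lemma 3 follows the idea that typical projections are nearly Gaussian [18].

**Decentralized Training.** Theorem 3(a) is a standard analysis in the style of [19]. The projection estimate in Theorem 3(b) follows the proof of the quantum union bound [20], [21]. Tyurin [22] studies bandwidth-constrained optimization for algorithms that are not confined to pairwise averaging.

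## VI. Conclusion

We determined the largest worst-case gain that adaptive peers and masks offer over the best i.i.d. form of SAPS-PSGD. It is $\Theta(\log\log c)$ for a shared mask on equal bandwidths, exactly $\kappa(c)$ for per-pair masks, and exactly $K(c)$ when compression ratios also vary.

The limits apply to masked pairwise averaging, and do not cover momentum, error feedback or relaying. The extremal networks are very large, and their gains ignore the cost of selection. The constant in Theorem 2 is not optimized, so the separation between shared and per-pair masks is asymptotic in $c$.
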